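# Adaptive and batched sampling for Monte Carlo matrix multiplication and other polynomial maps on symmetric convex classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare fully adaptive sampling with sampling in a few batches when all factors of a product are sampled. The inputs range over a known compact, convex, symmetric class. Cost is the number of entries read, and error is the worst-case root mean square error. Suppose an adaptive algorithm approximates a polynomial map of degree $d$ with $c$ reads and error $\epsilon>0$. We show that $d$ batches with $O(c)$ reads, or one batch with $O(c^d)$ reads, achieve error $O(c^{d-1/2})\epsilon$, with constants that depend only on $d$. For $d\ge2$, examples show that the number of batches and the count $c^d$ are optimal, and that the factor $c^{d-1/2}$ is optimal up to logarithms. Thus two batches suffice for matrix multiplication at a loss of $O(c^{3/2})$, while one batch with $o(c^2)$ reads can be worse by an arbitrarily large factor. The batched estimators may be biased, and we do not bound the cost of constructing them.

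**Key words.** randomized algorithm, matrix multiplication, adaptive sampling, information-based complexity

**AMS subject classifications.** 65C05, 65Y20, 68W20, 68Q17

## 1. Introduction

The Monte Carlo algorithm of Drineas, Kannan, and Mahoney [6] approximates a matrix product from a few sampled terms. For an inner product $a^Tb$, the best sampling probabilities are proportional to $|a_ib_i|$, and so they depend on the entries one is trying not to read. Eriksson-Bique et al. [7] replace them by probabilities computed from prior knowledge of $a$ and $b$. All positions can then be requested in a single batch. Their experiments yield one or two correct digits.

This raises a question. If the prior knowledge permits high accuracy at all, can the positions be fixed in advance, or must the algorithm repeatedly revise them in light of what it has read? We study this question when the prior knowledge is a symmetric convex class of inputs. The answer is governed by the number of sampled factors.

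Let $e(c)$ be the smallest error attainable with $c$ adaptive reads, and let $e_r(c)$ be the smallest error attainable with $c$ reads in $r$ batches. For every polynomial map of degree $d$ on a compact, convex, symmetric class we prove (Theorem 2.1)

$$e_r\big(Cc^{\,d-r+1}\big)\le C\,c^{\,d-1/2}\,e(c),\qquad 1\le r\le d,\tag{1.1}$$

where $C$ depends only on $d$. On ellipsoids the factor $c^{d-1/2}$ improves to $c^{(d-1)/2}$.

Our subject is $d\ge2$, and the linear case serves to start an induction. For $d\ge2$ the bound (1.1) is sharp in three respects.

- With $d-1$ batches, order $c^2$ reads may be needed to come within any bounded factor of $e(c)$ (Theorem 3.1).
- With one batch, order $c^d$ reads may be needed for the same purpose (Theorem 3.1).
- The factor $c^{d-1/2}$ is necessary up to logarithms, even with any fixed number of batches and any fixed polynomial number of reads (Theorem 3.2).

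Earlier general comparisons concern linear problems. For deterministic algorithms on symmetric convex classes, adaption gains at most a factor of two [2, 20]. Novak [18] asked about randomized algorithms. Heinrich [9] found a gain of order $c^{1/4}$ for computing means, and Kunsch and Wnuk [15] found a gain of order $c$ for vector recovery, both up to logarithms. Krieg, Novak, and Ullrich [13, 14] bound the gain when arbitrary linear measurements are allowed. Multilinear problems were studied in the deterministic setting by Jackowski [11]. Benefits of a second batch for particular inner product problems appear in [3, 21]. We know of no earlier dimension-free comparison for products on general classes.

The proof of (1.1) lowers the degree by one with each batch. This resembles the Nisan–Smolensky argument for Boolean functions [5]. The main difficulty is to extract a suitable fixed batch from an adaptive randomized algorithm. As in [7], we optimize for a distribution of inputs. We run the algorithm on a Gaussian combination of samples from that distribution and show that its choices barely depend on any one sample. Feldman and Steinke [8] use a related leave-one-out principle in adaptive data analysis.

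**Overview.** Section 2 proves (1.1), and section 3 constructs the examples. Section 4 specializes the results to matrix products, and section 5 lists what remains open.

## 2. Sampling in batches

We state the error bound in section 2.1. Section 2.2 presents the algorithm and reduces the bound to a lemma about the first batch. After some facts about Gaussian inputs in section 2.3, we prove that lemma in section 2.4.

### 2.1. The error bound

A *class* is a compact convex set $K\subset\mathbb R^n$ with $K=-K$. It is the unit ball of a norm $\|\cdot\|_K$ on its span $H$. We call $K$ an *ellipsoid* if this norm comes from an inner product. The Euclidean norm is $|\cdot|$.

Let $P:\mathbb R^n\to\mathbb R^m$ be a polynomial map. An algorithm knows $K$ and $P$. It draws a random seed, reads at most $c$ entries of the input $a$, and returns $X\in\mathbb R^m$. Its rules are measurable and may use all earlier answers. It works in $r$ *batches* if the positions in each batch depend only on the seed and on the answers from earlier batches. Its error is

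$$\sup_{a\in K}\big(\mathbf E\,|X-P(a)|^2\big)^{1/2}.$$

We write $e(P,c)$ for the infimum over all algorithms, and $e_r(P,c)$ for the infimum over those with at most $r$ batches. In this section $C$ denotes constants that depend only on $d$.

**THEOREM 2.1.** *Let $K$ be a class, let $P$ have degree at most $d$, and let $c\ge1$ and $1\le r\le d$. Put $\gamma\equiv c$ in general, and $\gamma\equiv\sqrt c$ if $K$ is an ellipsoid. Then*

$$e_r\big(P,\,Cc^{\,d-r+1}\big)\le C\,\frac{\gamma^d}{\sqrt c}\;e(P,c).$$

If $\dim H\le c$, then $c$ fixed entries determine $a$, so we assume $\dim H>c$.

We may also assume that $P$ is homogeneous of degree $d$. Indeed, by interpolation each homogeneous part of $P(a)$ is a fixed linear combination of the values $P(ta/d)$, $t=0,\dots,d$. Its minimal error with $(d+1)c$ reads is therefore at most $Ce(P,c)$. The parts can be treated in parallel, with $\min(j,r)$ batches for the part of degree $j$.

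### 2.2. The algorithm

Let $\tilde P$ be the symmetric $d$-linear map with $P(a)=\tilde P(a,\dots,a)$. An exponent on an argument of $\tilde P$ denotes repetition. For every vector $\hat a$, the binomial formula gives

$$P(a)=P(a-\hat a)-\sum_{j=0}^{d-1}(-1)^{d-j}\binom dj\tilde P(a^j,\hat a^{d-j}).\tag{2.1}$$

Once $\hat a$ is known, the terms of the sum have lower degree in $a$. They are also about as easy for adaptive algorithms as $P$ is.

**LEMMA 2.2.** *If $Q(a)=\tilde P(a^j,u_1,\dots,u_{d-j})$ with $u_i\in H$, then*

$$e(Q,2^dc)\le d^d\,e(P,c)\prod_i\|u_i\|_K.$$

*Proof.* By scaling, assume $\|u_i\|_K=1$. In the polarization formula

$$\tilde P(x_1,\dots,x_d)=\frac{d^d}{2^dd!}\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\,P\Big(\frac1d\sum_i\sigma_ix_i\Big),$$

take the $x_i$ to be the copies of $a$ and the vectors $u_i$. Every argument of $P$ lies in $K$, and each of its entries costs one read of $a$. Run an algorithm for $P$ on all $2^d$ arguments. ∎

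The task of the first batch is to produce a vector $\hat a$ of moderate norm for which $P(a-\hat a)$ is small. There is no need for $\hat a$ to be close to $a$.

A *template* consists of a list $T$ of $c$ positions, vectors $u_1,\dots,u_c\in H$, and linear functionals $y_1,\dots,y_c$ that depend only on the subvector $a_T$. It defines $\hat a\equiv\sum_iy_i(a)u_i$. Fix $\epsilon>e(P,c)$, and let $\rho(a)$ be the smallest number $\rho\ge1$ such that

$$\sum_{i=1}^c|y_i(a)|\,\|u_i\|_K\le\gamma\rho,\qquad |P(a-\hat a)|\le\frac{(\gamma\rho)^d}{\sqrt c}\,\epsilon.\tag{2.2}$$

**LEMMA 2.3.** *There is a random template, taking finitely many values, such that $\mathbf E[\rho(a)^{1/2}]\le C$ for every $a\in K$.*

We postpone the proof and use the lemma in the following recursion.

**ALGORITHM 1. Batched evaluation of a homogeneous polynomial**

**Input:** access to the entries of $a\in K$, and a number of batches $1\le r\le d$

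**Output:** approximation to $P(a)$

1. Draw a template from Lemma 2.3. Read $a_T$ in the first batch, and set $X_0=P(\hat a)$.
2. If $r\ge2$, treat $\hat a$ as a constant. For $1\le j<d$ in parallel, recursively compute an estimate $X_j$ of $\tilde P(a^j,\hat a^{d-j})$ in $\min(j,r-1)$ further batches.
3. If $r=1$, then for $1\le j<d$ and every $I=(i_1,\dots,i_{d-j})$, recursively compute an estimate $X_{j,I}$ of $\tilde P(a^j,u_{i_1},\dots,u_{i_{d-j}})$ within the first batch. Set $X_j=\sum_Iy_{i_1}(a)\cdots y_{i_{d-j}}(a)X_{j,I}$.
4. Set $X=-\sum_{j<d}(-1)^{d-j}\binom djX_j$.
5. Run $12d$ independent copies of steps 1–4 in parallel. Among the balls that are centered at one result and contain more than half of the results, return the center of a smallest one.

*Proof of Theorem 2.1.* We use induction on $d$. For $d=1$ there are no recursive calls. By Lemma 2.2, the induction hypothesis applies to each recursive call with $2^dc$ in place of $c$.

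Step 2 uses at most $Cc^{\max(1,\,j-r+2)}\le Cc^{d-r+1}$ reads for each $j$. Step 3 uses at most $c^{d-j}\cdot Cc^j$ reads for each $j$. Its positions depend on the vectors $u_i$ but not on $a$, so one batch is enough.

To make the choice of algorithms in step 2 measurable, round $\hat a$ in those calls to a fixed countable dense subset of $H$. Round finely enough that its norm grows by at most $1$ and each polynomial changes by at most $\epsilon$ on $K$. Since $\gamma\ge\sqrt c$, this affects only the constants.

Fix $a$, condition on the template, and put $\Lambda\equiv\gamma^d\epsilon/\sqrt c$. By Lemma 2.2, the induction hypothesis, Minkowski's inequality, and (2.2), the root mean square error of $X_j$ in either step is at most

$$C\,\frac{\gamma^j\epsilon}{\sqrt c}\,(\gamma\rho(a))^{d-j}\le C\Lambda\rho(a)^d.$$

By (2.1) and (2.2), the same bound holds for $X$. Jensen's inequality and Lemma 2.3 give $\mathbf E|X-P(a)|^{1/(2d)}\le C\Lambda^{1/(2d)}$. Hence

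$$\mathbf P\big[|X-P(a)|>t\Lambda\big]\le Ct^{-1/(2d)}.$$

Step 5 is the vector form of the median trick [17]. If more than half of the results are within $t\Lambda$ of $P(a)$, then the selected ball has radius at most $2t\Lambda$ and contains one of them. Its center is then within $3t\Lambda$ of $P(a)$. The opposite case has probability at most $2^{12d}(Ct^{-1/(2d)})^{6d}\le Ct^{-3}$. Integration gives a root mean square error of at most $C\Lambda$. Finally let $\epsilon$ decrease to $e(P,c)$. ∎

### 2.3. Gaussian inputs

Fix an adaptive algorithm with $c$ reads and error at most $\epsilon$, and let its rules be defined for all real answers. By skipping redundant reads and adding others, we may assume that it always reads exactly $c$ coordinates that are linearly independent on $H$. Let $T$ be the list of these positions.

For a positive semidefinite matrix $\Sigma$ with range $H$, define

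$$\ell(v)\equiv v_T^\top\Sigma_{TT}^{-1}v_T,\qquad Rv\equiv v-\Sigma_{\cdot T}\Sigma_{TT}^{-1}v_T,\qquad \Gamma\equiv R\Sigma R^\top .$$

Conditioning a Gaussian vector on adaptively chosen linear functionals gives the same distribution as if those functionals had been fixed in advance [20]. This follows by conditioning on one answer at a time, since each functional is determined by the preceding answers.

In particular, fix the seed and let the input be $x\sim N(0,\Sigma)$. Given the answers $\eta\in\mathbb R^c$, the input is Gaussian with covariance $\Gamma$. Multiplying the successive conditional densities shows that the density of the answers at $\eta$ is the $N(0,\Sigma_{TT})$ density, where $T=T(\eta)$.

**LEMMA 2.4.** *Let $v\in H$, and let a superscript $+$ refer to $\Sigma^+\equiv\Sigma+vv^\top$. For fixed $T$, with $\ell=\ell(v)$,*

$$h\equiv\ell^+(v)=\frac{\ell}{1+\ell},\qquad R^+v=\frac{Rv}{1+\ell},\qquad \Gamma^+=\Gamma+ww^\top,\quad w\equiv\frac{Rv}{\sqrt{1+\ell}}.\tag{2.3}$$

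*Moreover, every event $\mathcal S$ determined by the seed and the answers satisfies*

$$\mathbf P[\mathcal S]\le\mathbf P^+[\mathcal S]+3\,\mathbf E^+[h].\tag{2.4}$$

*Proof.* The first two identities follow from the Sherman–Morrison formula. Write $x^+=x+gv$ with an independent standard Gaussian $g$. Given $x^+_T=\eta$, the variable $g$ has mean $\hat g\equiv v_T^\top(\Sigma^+_{TT})^{-1}\eta$ and variance $1-h$. For fixed $T$, the vector $x^+$ differs from $Rx+gRv$ by a function of $x^+_T$, and $Rx$ is independent of $(x_T,g)$. This gives the third identity.

Now fix the seed, and let $p$ and $p^+$ be the two densities of the answers. The Sherman–Morrison formula and the rank-one determinant formula give

$$\frac{p(\eta)}{p^+(\eta)}=\frac1{\sqrt{1-h}}\exp\Big(-\frac{\hat g^2}{2(1-h)}\Big).$$

Thus $1-p/p^+$ is at most $\hat g^2$ if $h\le1/2$, and at most $2h$ otherwise. The total variation distance is therefore at most $\mathbf E^+[\hat g^2+2h]$. From $1=\mathbf E[g^2]=\mathbf E^+[\hat g^2+1-h]$ we get $\mathbf E^+[\hat g^2]=\mathbf E^+[h]$. Averaging over the seed proves (2.4). ∎

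Next we measure the uncertainty that remains about $P(x)$. For independent $\xi_i\sim N(0,\Gamma_i)$ define

$$M(\Gamma_1,\dots,\Gamma_d)\equiv\mathbf E|\tilde P(\xi_1,\dots,\xi_d)|^2,\qquad V(\Gamma)\equiv M(\Gamma,\dots,\Gamma).$$

The function $M$ is symmetric, linear in each argument, and nonnegative on positive semidefinite matrices. Expanding and telescoping show that, for $\Gamma^+=\Gamma+ww^\top$,

$$|P(w)|^2\le V(\Gamma^+)-V(\Gamma)\le d\,M(ww^\top,\Gamma^+,\dots,\Gamma^+).\tag{2.5}$$

A scalar polynomial $Y$ of degree at most $d$ in Gaussian variables satisfies $\mathbf E|Y|^4\le9^d(\mathbf E|Y|^2)^2$ [12, Chapter 5]. Minkowski's inequality extends this to vector-valued $Y$. By the Paley–Zygmund inequality,

$$\mathbf P\big[|Y|^2\ge\tfrac12\mathbf E|Y|^2\big]\ge\kappa\equiv\tfrac14\,9^{-d}.\tag{2.6}$$

Let $x$ be Gaussian with covariance $\Gamma$ and any mean. The degree $d$ part of the Hermite expansion of $P(x)$ has second moment $d!\,V(\Gamma)$. Hence every constant vector $X$ satisfies $\mathbf E|P(x)-X|^2\ge V(\Gamma)$, and

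$$\mathbf P\big[|P(x)-X|^2\ge\tfrac12V(\Gamma)\big]\ge\kappa.\tag{2.7}$$

### 2.4. Choosing the first batch

*Proof of Lemma 2.3.* It suffices to find, for each Borel probability measure $\mu$ on $K$, one template with

$$\int\rho^{1/2}\,d\mu\le C_0,\tag{2.8}$$

where $C_0$ depends only on $d$. To see this, note that the functions $\rho^{1/2}$ are continuous on $K$. If their convex hull missed the open convex set $\{\phi:\max_K\phi<C_0+1\}$, then Hahn–Banach separation would give a probability measure that violates (2.8) for every template.

At the cost of doubling $C_0$, we may mix $\mu$ equally with the uniform distribution on a basis of $H$ contained in $K$.

*Step 1: A random input.* Put $\alpha\equiv\kappa/(16\gamma)$. Independently for each $s=0,1,2,\dots$, draw a Poisson number, with mean $c2^s$, of independent samples $f$ from $\mu$, and form the vectors $\alpha4^{-s}f$. Enumerate all of these vectors as $v_1,v_2,\dots$. Then

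$$\mathbf E\sum_k\|v_k\|_K\le2c\alpha,\qquad \mathbf E\sum_k\|v_k\|_K^2\le2c\alpha^2.\tag{2.9}$$

Run the algorithm on $x\equiv\sum_kg_kv_k$, where the $g_k$ are independent standard Gaussians. Given the $v_k$, the covariance is $\Sigma\equiv\sum_kv_kv_k^\top$. Almost surely each basis vector is drawn infinitely often. So $\Sigma$ has range $H$, and keeps it when one term is removed.

We have $\mathbf E\|x\|_K\le2\gamma\alpha=\kappa/8$. This follows from the first bound in (2.9) in general, and from the second for an ellipsoid. With $\theta\equiv16\epsilon^2/\kappa$, the output $X$ therefore satisfies

$$\mathbf P\big[|P(x)-X|^2>\theta/2\big]\le\mathbf P[x\notin K]+2\epsilon^2/\theta\le\kappa/4.$$

Applying (2.7) conditionally on the $v_k$, the seed, and the answers gives

$$\mathbf P[V(\Gamma)>\theta]\le1/4.\tag{2.10}$$

*Step 2: The template.* Use the positions $T$ read by the algorithm. Let $y(a)\equiv\Sigma_{TT}^{-1/2}a_T$, and let the $u_i$ be the columns of $\Sigma_{\cdot T}\Sigma_{TT}^{-1/2}$. Then $a-\hat a=Ra$ and $|y(a)|^2=\ell(a)$.

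Since $u_i=\sum_ky_i(v_k)v_k$ and $\sum_ky_i(v_k)^2=1$, we have $\|u_i\|_K^2\le\sum_k\|v_k\|_K^2$. For an ellipsoid, $\sum_iu_iu_i^\top\preceq\Sigma$ gives the same bound for $\sum_i\|u_i\|_K^2$. In both cases (2.9) yields

$$\mathbf E\sum_i\|u_i\|_K^2\le2\gamma^2\alpha^2\le1/4.$$

Together with (2.10), this shows that the event

$$\mathcal G\equiv\Big\{V(\Gamma)\le\theta,\ \ \sum_i\|u_i\|_K^2\le1\Big\}$$

has probability at least $1/2$.

*Step 3: Leaving one sample out.* Call $v\in H$ *exceptional* for $(\Sigma,T)$ if $V(\Gamma)\le\theta$ and, in addition,

$$\ell(v)>1\qquad\text{or}\qquad|P(Rv)|^2>2^d\theta/c.$$

Define

$$Z\equiv\sum_{s\ge0}c2^s\,\mu\{f:\alpha4^{-s}f\text{ is exceptional for }(\Sigma,T)\}.$$

We claim that $\mathbf E[Z]\le(4d+5)c$.

Mecke's formula [16, Chapter 4] states that a Poisson process $\mathcal N$ with $\sigma$-finite intensity $\nu$ satisfies

$$\mathbf E\int\phi(\mathcal N,z)\,d\nu(z)=\mathbf E\sum_{z\in\mathcal N}\phi(\mathcal N-\delta_z,z)$$

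for every measurable $\phi\ge0$. Our pairs $(s,f)$ form such a process, with intensity $c2^s\mu$ at level $s$.

For each $v=\alpha4^{-s}f$, bound the conditional probability that $v$ is exceptional by (2.4), and take the right side of (2.4) as $\phi$. This gives

$$\mathbf E[Z]\le\mathbf E\Big[\#\{k:v_k\text{ is exceptional for }(\Sigma-v_kv_k^\top,T)\}+3\sum_kh_k\Big].\tag{2.11}$$

Here $h_k\equiv\ell(v_k)$, and for every $k$ the list $T$ comes from the same run with covariance $\Sigma$.

We bound the bracket for every outcome. Taking a trace gives $\sum_kh_k=c$, so at most $2c$ indices have $h_k>1/2$. Let $J$ be the set of exceptional indices with $h_k\le1/2$.

Write $\ell_k,R_k,\Gamma_k,w_k$ for the quantities of Lemma 2.4 that belong to $\Sigma-v_kv_k^\top$ and $v=v_k$. Put $\Delta_k\equiv V(\Gamma)-V(\Gamma_k)$. For $k\in J$ we have $\ell_k\le1$, so (2.5) implies

$$\Delta_k\ge|P(w_k)|^2\ge2^{-d}|P(R_kv_k)|^2>\theta/c\ge V(\Gamma_k)/c.$$

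Hence $\Delta_k>V(\Gamma)/(c+1)$.

On the other hand, (2.3) gives $w_k=\sqrt{1+\ell_k}\,Rv_k$, so that $\sum_{k\in J}w_kw_k^\top\preceq2R\Sigma R^\top=2\Gamma$. The upper bound in (2.5) now yields $\sum_{k\in J}\Delta_k\le2d\,V(\Gamma)$. Therefore $\#J\le2d(c+1)\le4dc$, and the claim follows from (2.11).

*Step 4: Selecting an outcome.* Some outcome in $\mathcal G$ has $Z\le(8d+10)c$. Fix its template. If $\alpha4^{-s}f$ is not exceptional, then

$$\sum_i|y_i(f)|\,\|u_i\|_K\le\sqrt{\ell(f)}\le\frac{4^s}{\alpha},\qquad|P(Rf)|\le\Big(\frac{4^s}{\alpha}\Big)^d\sqrt{\frac{2^d\theta}{c}}.$$

By the choice of $\alpha$ and $\theta$, this means $\rho(f)\le C_14^s$ with $C_1$ depending only on $d$. Consequently

$$\int(\rho/C_1)^{1/2}d\mu\le1+\sum_{s\ge0}2^{s+1}\mu\{\rho>C_14^s\}\le1+2Z/c\le16d+21,$$

which proves (2.8). ∎

## 3. Lower bounds

We show that the batches are needed in section 3.1, and that the loss in accuracy is needed in section 3.2. All examples concern

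$$S(a^{(1)},\dots,a^{(d)})\equiv\sum_ia^{(1)}_i\cdots a^{(d)}_i,\qquad d\ge2,$$

on a product $K_1\times\dots\times K_d$ of classes. For $d=2$ this is the inner product.

It is enough to give examples for an arbitrary multilinear form $\sum_Ib_I\,a^{(1)}_{i_1}\cdots a^{(d)}_{i_d}$. Index new vectors by $I=(i_1,\dots,i_d)$, with entries $b_Ia^{(1)}_{i_1}$ in the first vector and $a^{(j)}_{i_j}$ in the others. Append a copy of $a^{(1)}$ to the first vector and zeros to the others. The form becomes $S$. Every new entry is a known multiple of an old one, and every old entry occurs, so all minimal errors are unchanged. Ellipsoids remain ellipsoids.

### 3.1. The number of batches

**THEOREM 3.1.** *Let $d\ge2$, $k\ge1$, and $\delta>0$. For each of the following statements there are ellipsoids $K_1,\dots,K_d$, in a dimension depending on $d$, $k$, and $\delta$, for which it holds:*

1. *$e(S,2dk)\le\delta$ and $e_{d-1}(S,k^2)\ge1$.*
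2. *$e(S,2dk)\le\delta$ and $e_1(S,k^d)\ge1$.*

*Proof.* We first work with hidden factors $z_1,\dots,z_d$ that have independent standard Gaussian entries. They are accessed by opening *blocks*, each of which is a vector of length $k$. Scalars are padded with zeros. Let $U\subset\mathbb R^k$ be a finite spanning set, and put $\tau\equiv\kappa/2$.

We repeatedly use one fact: a Gaussian variable with standard deviation $\sigma$ is at distance at least $\sigma/2$ from any given number with probability at least $1/2$.

*The first example.* Let $z_1\in\mathbb R^k$, let $z_2,\dots,z_{d-1}$ be $k\times k$ matrices, and let $z_d$ be a row vector. Put $x_t\equiv z_t\cdots z_1$. The target is $x_d$. The blocks are $z_1$ and the products $z_tu$ for $t\ge2$ and $u\in U$.

Suppose an algorithm opens fewer than $k$ blocks in $d-1$ batches. Let $\mathcal F_t$ be generated by the seed, the answers in the first $t$ batches, and $z_1,\dots,z_t$. Put $\sigma_0\equiv1$. For $t\ge1$, let $\sigma_t$ be the distance of $x_t$ from the span of those $u$ for which $z_{t+1}u$ is opened in the first $t$ batches.

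Given $\mathcal F_t$, the vector $x_{t+1}$ is Gaussian with covariance $\sigma_t^2I$. The span defining $\sigma_t$ is a proper subspace and is determined by $\mathcal F_{t-1}$. Projecting $x_t$ onto a unit normal of this subspace gives

$$\mathbf P[\sigma_t\ge\sigma_{t-1}/2\mid\mathcal F_{t-1}]\ge1/2.$$

The output is determined by $\mathcal F_{d-1}$. Hence the error is at least $2^{-d}\ge\tau$ with probability at least $2^{-d}\ge\tau$.

*The second example.* Let $z_1,\dots,z_{d-1}\in\mathbb R^k$, and let $z_d$ be a tensor of order $d-1$. The target is $\langle z_d,z_1\otimes\dots\otimes z_{d-1}\rangle$. The blocks are $z_1,\dots,z_{d-1}$ and the numbers $\langle z_d,u_1\otimes\dots\otimes u_{d-1}\rangle$ with $u_j\in U$.

Suppose one batch opens fewer than $k^{d-1}$ blocks. Then some unit tensor $\Theta$, determined by the seed, is orthogonal to all tensors queried. Given the answers and $z_1,\dots,z_{d-1}$, the target is Gaussian with standard deviation at least $|\langle\Theta,z_1\otimes\dots\otimes z_{d-1}\rangle|$. This quantity has second moment $1$. By (2.6), the error is again at least $\tau$ with probability at least $\tau$.

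*From blocks to entries.* We use a real version of ramp secret sharing [4]. Give each block $b$ its own mask $\xi\in\mathbb R^k$, and represent it by the $2k$ entries

$$\sum_{i=1}^k\xi_it^{i-1}+\sum_{i=1}^kb_it^{k+i-1},\qquad t=1,\dots,2k.$$

All $2k$ entries together determine $b$. Any $k$ of them, together with $b$, determine the rest. Let $a^{(j)}$ consist of the entries of all blocks of $z_j$. Since $U$ spans, $z_j$ is a linear function of $a^{(j)}$, so the target is multilinear in the $a^{(j)}$.

Choose the masks independently from $N(0,L^2I)$. Given the hidden factors and the earlier answers, each of the first $k$ distinct entries read from a block is Gaussian. Its standard deviation is at least $L/C_k$, and $b$ shifts its mean by at most $C_k|b|$, where $C_k$ depends only on $k$.

An algorithm that reads entries can thus be simulated by one that opens blocks. The simulator answers the first $k$ reads in each block as if $b=0$. It opens the block in the batch in which a further entry is requested, and then computes the remaining entries. For a fixed number of reads, the total variation error of the simulation tends to zero as $L\to\infty$, uniformly over algorithms.

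Opening a block takes more than $k$ reads. So $k^2$ reads open fewer than $k$ blocks, and $k^d$ reads open fewer than $k^{d-1}$.

*The classes.* Choose the parameters in the following order.

- Choose $D\ge1$ so that all $|z_j|\le D/2$ with probability at least $1-\tau/8$.
- Let $U$ be a fine net of the ball of radius $D^d$.
- Choose $L$ so that the simulation error is at most $\tau/4$.
- Choose $D'$ so that, with probability at least $1-\tau/8$, the vector $\xi^{(j)}$ of all masks of $z_j$ satisfies $|\xi^{(j)}|\le D'/2$ for every $j$.

Let $K_j$ be the ellipsoid of all encodings with $|z_j|^2/D^2+|\xi^{(j)}|^2/D'^2\le1$. With probability at least $\tau/2$, the random input lies in $K_1\times\dots\times K_d$ and the batched algorithm errs by at least $\tau$. Its worst-case mean square error is therefore at least $\tau^3/2$, however fine the net is.

An adaptive algorithm opens just $d$ blocks, with $2dk$ reads. It rounds each intermediate vector to a nearest point of $U$ before using it in a later block. Its error tends to zero uniformly as the net is refined. Rescaling $K_1$ by $(2/\tau^3)^{1/2}$ completes the proof. ∎

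### 3.2. The loss in accuracy

If $|P|\le1$ on $K$, then (1.1) is informative once $e(P,c)$ is small compared with $c^{-(d-1/2)}$. The next theorem shows that this threshold is correct up to logarithms.

The construction combines precision sampling [1] with the adaptive search of Indyk, Price, and Woodruff [10]. The lower bound follows the idea of Price and Woodruff [19] that each round multiplies the available information by a limited factor.

**THEOREM 3.2.** *Fix integers $d\ge2$, $r\ge1$, and $\sigma\ge1$. For all sufficiently large $c$ there are classes $K_1,\dots,K_d$, in a dimension depending on $c$, on whose product $|S|\le1$ and*

$$e(S,c)\le C\Big(\frac{\log^4c}{c}\Big)^{d-1/2},\qquad e_r(S,c^\sigma)\ge\frac12 .$$

*Here $C$ depends only on $d$, $r$, and $\sigma$.*

*Proof.* Let $k$ be a large power of two, and put $q\equiv k^{2\sigma}$. Define

$$\theta_0\equiv1,\qquad\theta_{t+1}\equiv\frac{\theta_t}{16r}\Big(\frac{\theta_t}{32rqk}\Big)^q.$$

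Let $N$ be the smallest power of two with $N\ge\theta_r^{-2}$. Then $N\ge k^{2q}$ and $\log\log N=O(\log k)$.

*The classes.* Identify $\{0,\dots,N-1\}$ with a finite field. Its invertible affine maps form a family of permutations $\pi$ such that $(\pi(i),\pi(i'))$ is a uniform pair of distinct points whenever $i\ne i'$. The leading $\log_2k$ bits of arbitrary affine maps give a family of vectors $U$ whose entries are pairwise independent and uniform on $\{1/k,2/k,\dots,1\}$.

An encoding of $z\in\mathbb R^N$ contains the entries $z_i$. For each $\pi$, each $U$, and each nonempty integer interval $J\subset\{0,\dots,N-1\}$, it also contains

$$Y_0=\sum_{\pi(i)\in J}\frac{z_i}{U_i}+\eta_0,\qquad Y_1=\sum_{\pi(i)\in J}\frac{\pi(i)-\min J}{\#J}\,\frac{z_i}{U_i}+\eta_1.\tag{3.1}$$

Each such entry has its own perturbation, subject only to $|\eta_0|,|\eta_1|\le\#J/N$. There are at most $3N^6$ entries.

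Let every $K_j$ be the class of all encodings of vectors with $\|z\|_1\le1$. The target is $\sum_is_iz^{(1)}_i\cdots z_i^{(d)}$, with signs $s_i$ to be chosen below. Its absolute value is at most $1$.

*An adaptive estimator.* Put $m_i\equiv\max_j|z_i^{(j)}|$, so that $\sum_im_i\le d$. Draw $U$, and *select* $i$ if $U_i\le km_i$. The selection probability $p_i$ equals $1$ if $m_i\ge1/k$, is at least $km_i/2$ if $k^{-2}\le m_i<1/k$, and is zero otherwise. Consider

$$X\equiv\sum_{i\text{ selected}}s_iz_i^{(1)}\cdots z_i^{(d)}/p_i.$$

Its bias is at most $dk^{-2(d-1)}\le dk^{1/2-d}$. By pairwise independence, its variance is at most

$$\frac2k\sum_{m_i<1/k}m_i^{2d-1}\le2d\,k^{1-2d}.$$

*Finding the selected indices.* Put $W\equiv100d(1+\ln k)$. Since $\mathbf E[1/U_i]\le1+\ln k$, with probability at least $0.99$ each of the $d$ vectors $z'=(z^{(j)}_i/U_i)_i$ has $\|z'\|_1\le W$. In that case at most $dkW$ indices are selected, and each has $|z'_i|\ge1/k$ in one of these vectors. Fix such $z'$ and $i$, draw $\pi$, and define

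$$\beta_0\equiv2^{-10},\qquad\beta_{t+1}\equiv\beta_t^{5/4},\qquad\lambda_t\equiv\frac{\beta_t^2N}{kW}.$$

The sum of $|z'_{i'}|$ over all $i'\ne i$ with $|\pi(i')-\pi(i)|\le\lambda_t$ has expectation at most $4\beta_t^2/k$. With probability at least $1-4\sum_t\beta_t\ge1/2$, this sum is at most $\beta_t/k$ for every $t$. Assume that this happens.

Suppose we know an interval $J\ni\pi(i)$ of diameter at most $\lambda_t$. If $\lambda_t<1$, we know $i$. Otherwise $\#J\le2\lambda_t$, and the perturbations in (3.1) are at most $\beta_t/k$. With $\omega\equiv(\pi(i)-\min J)/\#J$, we obtain

$$|Y_0/z_i'-1|\le2\beta_t,\qquad|Y_1/z_i'-\omega|\le2\beta_t,\qquad|Y_1/Y_0-\omega|\le8\beta_t.$$

Two reads thus confine $\pi(i)$ to an interval of diameter at most $32\beta_t\lambda_t\le\lambda_{t+1}$. The search ends after $O(\log\log N)$ steps.

Partition $\{0,\dots,N-1\}$ into $O(kW)$ intervals of diameter at most $\lambda_0$, and start a search in each interval for each factor. Abandon any search whose next interval is undefined or empty. Check every candidate $i$ by reading all $z_i^{(j)}$. Repeating with $O(\log k)$ independent permutations finds all selected indices with probability at least $0.99$.

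By Chebyshev's inequality, $O(k\log^3k)$ reads give error $O(k^{1/2-d})$ with probability at least $0.9$. Take the median of $O(\log k)$ repetitions and truncate it to $[-1,1]$. This gives root mean square error $O(k^{1/2-d})$ with $O(k\log^4k)$ reads.

*The batched lower bound.* Choose $i$ uniformly, and let every $z^{(j)}$ be the $i$th unit vector, so that the target is $s_i$. Use the perturbations to round each entry in (3.1) down to a multiple of $\#J/N$.

As a function of $i$, every entry now vanishes outside a set of some density $\delta\ge1/N$ and takes at most $2k/\delta$ values. Here $\delta=\#J/N$ for (3.1), and $\delta=1/N$ for the entries of $z$.

Fix a deterministic algorithm with $r$ batches and $q$ reads. Call the set of indices consistent with its answers the current *cell*. Suppose the cell has density at least $\theta_t$ after $t$ batches.

In the next batch, the entries with $\delta<\theta_t/(16rq)$ all vanish, except with conditional probability at most $1/(16r)$. The other entries have at most $(32rqk/\theta_t)^q$ joint outcomes. The resulting cells of density below $\theta_{t+1}$ therefore have total conditional probability at most $1/(16r)$. Hence, with probability at least $7/8$, the final cell has at least $\theta_rN\ge\sqrt N$ elements.

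A cell is described by at most $q$ pairs of an entry and a value. Over all algorithms there are thus at most $N^{9q}$ cells, and this collection does not depend on the signs.

For independent random signs, Hoeffding's inequality shows that the average of $s_i$ on a given cell of size at least $\sqrt N$ exceeds $1/2$ in absolute value with probability at most $2e^{-\sqrt N/8}$. Since $q\le\log_2N$, for large $k$ we can fix signs for which this happens on no such cell.

The variance of $s_i$ on each of these cells is then at least $3/4$, so the mean square error is at least $21/32$. Averaging over seeds extends the bound to randomized algorithms. Finally, choose $k$ of order $c/\log^4c$, small enough that the adaptive algorithm uses at most $c$ reads. For large $c$ we have $q\ge c^\sigma$. ∎

## 4. Application to matrix multiplication

The product $AB$ is a homogeneous polynomial of degree two in the pair $(A,B)$, and (2.1) becomes

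$$AB=\hat AB+A\hat B-\hat A\hat B+(A-\hat A)(B-\hat B).$$

The first batch of Algorithm 1 produces $\hat A$ and $\hat B$, for which the last term can be dropped. The second batch estimates the remaining terms, in each of which at most one factor is unknown.

**COROLLARY 4.1.** *Let $A$ and $B$ range over classes $K_1$ and $K_2$. Suppose an adaptive algorithm reads $c$ entries of $A$ and $B$ and approximates $AB$ with root mean square Frobenius error at most $\epsilon>0$. Then the following hold with an absolute constant $C$.*

1. *Two batches with $Cc$ reads, or one batch with $Cc^2$ reads, achieve error $Cc^{3/2}\epsilon$.*
2. *If $K_1$ and $K_2$ are ellipsoids, the error bound improves to $Cc^{1/2}\epsilon$.*
3. *Part 1 also holds if $K_1$ and $K_2$ are instead compact convex sets of nonnegative matrices that are closed under decreasing entries toward zero.*

*Proof.* Part 1 is Theorem 2.1 with $d=2$.

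For part 2, the ellipsoid $K'\equiv\{(A,B):\|A\|_{K_1}^2+\|B\|_{K_2}^2\le1\}$ satisfies $K'\subset K_1\times K_2\subset\sqrt2K'$. Apply Theorem 2.1 to $K'$ and rescale.

For part 3, the matrices whose entrywise absolute values lie in $K_j$ form a class containing $K_j$. On these larger classes, split both factors into positive and negative parts and run the given algorithm four times. This takes $4c$ reads and has error at most $4\epsilon$, so part 1 applies. ∎

Part 3 accommodates nonnegative data such as the term-by-document matrices and queries in [7].

The corollary matters most when high accuracy is possible. If adaptive sampling converges like $e^{-\beta c}$, then two batches converge like $e^{-\beta'c}$ and one batch like $e^{-\beta'\sqrt c}$, for some $\beta'>0$. By Theorem 3.1, no comparison of this kind holds for one batch with a proportional number of reads. For $c=4k$, one batch of $c^2/16$ reads can be arbitrarily worse than $c$ adaptive reads, already for an inner product on two ellipsoids.

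## 5. Conclusions

On compact symmetric convex classes, a product of $d\ge2$ sampled factors needs $d$ batches, and no more, to come within a dimension-free factor of adaptive sampling with a proportional number of reads. That factor is $c^{d-1/2}$ up to logarithms. A single batch achieves the same with order $c^d$ reads and, in general, with no fewer.

Several questions remain open. The count $c^{d-r+1}$ is sharp for $r=1$ and $r=d-1$, but we have not determined the best count for $1<r<d-1$. We have not shown that the smaller factor for ellipsoids is sharp. Finally, the first batch comes from a separation argument, and an efficient construction for explicitly described classes would be needed for practical use.
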